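# The exchange algorithm with unrestricted ties: subexponential for the deviation, exponential for a minimax solution

Claude

*Autonomous unpublished manuscript*

## Introduction

Let $A$ be a real $m\times n$ matrix of rank $n$, with $m>n$, and let $b\in\mathbb R^m$. Put $r(x):=Ax-b$. The number
$$\rho^*:=\min_x\max_i|r_i(x)|$$
is the *deviation*, and a vector attaining it is a *minimax solution*.

Each step of Stiefel's exchange algorithm [1] involves two choices. An equation whose residual is too large enters the reference, and a ratio test names an equation that leaves it. Without the Haar condition the test may be tied at zero. The current deviation can then stay constant for a run of steps, called an *étappe*.

Descloux [2] resolves these ties with scalars that simulate a perturbation. De Jong [3, section 3.5] asked whether the scalars are needed. He conjectured that ties may be broken at will if an equation of maximal residual always enters. A known cycle of the simplex method refutes this conjecture (1.3.2), but that discredits only one entering rule. Magnanti and Orlin [4] have given another which is finite however ties are broken.

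We therefore ask how fast the *best* entering rule is when it has no control over the ties. The results are as follows.

**I.** For every system and starting reference, there is an entering rule that reaches $\rho^*$ in fewer than $\exp\big(\pi\sqrt{2(n+1)/3}\big)$ exchanges, however ties are broken (2.2.2). The bound does not involve $m$.

**II.** For $n=14k$, $k\ge1$, there are a system of $16k+2$ equations, a starting reference and a way of breaking ties for which *every* entering rule needs at least $2^{k+1}-2$ exchanges to find a minimax solution (3.3.2). The entering rule may know all the data and the tie rule, and may compute without limit.

**III.** If ties are broken by the smallest index, some entering rule finds a minimax solution within $3m\exp\big(\pi\sqrt{2(n+1)/3}\big)$ exchanges. If they are broken uniformly at random, some entering rule needs an expected number of at most $n^2$ exchanges after $\rho^*$ has been reached (4.2.2).

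The exchange algorithm is a form of the simplex method [3, 5]. In simplex language, a suitable pricing rule reaches an optimal *vertex* in subexponentially many pivots under arbitrary ties, but no pricing rule can guarantee this for an optimal *basis*.

The earlier upper bounds restrict the leaving variable. The randomized subexponential rules of Kalai [6] and of Matoušek, Sharir and Welzl [7] assume a non-degenerate or consistently perturbed problem. Kukharenko and Sanità [8] obtain a linear number of consecutive degenerate pivots by prescribing both choices. Parametric rules, on which [4] is based, leave the ties free, but Black [9] shows that they can need exponentially many steps for every choice of the auxiliary objective.

Exponential lower bounds, beginning with Klee and Minty [10], concern particular rules or classes of rules; see [9, 11] for recent work on classes. Bounds for all rules have come from diameters of polyhedra. However, a non-degenerate or perturbed problem always has an improving path of quasi-polynomial length [12]. So no diameter bound, including the superpolynomial one whose announcement is reported in [13], can give II. Abandoning the perturbation raises the worst case of the best entering rule from at most quasi-polynomial to exponential.

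The rules in I and III solve auxiliary linear programs, as does the rule in [8]. They show what pricing can achieve and are not proposed as practical methods. In II the deviation is optimal from the start; by I, an exponential delay can be forced only after that point. The tie rule in II is constructed for the example.

## 1.

This section describes exchanges for a general system of inequalities and relates them to the minimax problem. We write $B-t+\ell$ for $(B\setminus\{t\})\cup\{\ell\}$.

### 1.1.

**1.1.1. Definition.** A *system of inequalities* is a finite family $s_t\ge0$, $t\in T$, where the $s_t$ are affine functions on a real affine space $X$ of dimension $d$. Its solution set is $P$. For $F\subset T$ put
$$X(F):=\{x\in X\mid s_t(x)=0\text{ for all }t\in F\}.$$

A *basis* is a set $B$ of $d$ indices whose functions form affine coordinates on $X$. The only point of $X(B)$ is $x_B$. The basis is *feasible* if $x_B\in P$.

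For $\ell\notin B$, the *pivots* $p_t$ are defined by
$$s_\ell=s_\ell(x_B)+\sum_{t\in B}p_ts_t. \tag{1}$$
The index $\ell$ *may enter* if $s_\ell(x_B)<0$, and then $t$ *may leave* if $p_t>0$. The passage to the basis $B-t+\ell$ is an *exchange*.

**1.1.2. Lemma.** Let $F\subset B$ and $\ell\notin B$. The inequalities indexed by $(B\setminus F)+\ell$ are inconsistent on $X(F)$ if and only if $s_\ell(x_B)<0$ and $p_t\le0$ for all $t\in B\setminus F$.

In particular, if $P$ meets $X(F)$ and $\ell$ may enter, then some index of $B\setminus F$ may leave.

**Proof.** The functions $s_t$, $t\in B\setminus F$, are coordinates on $X(F)$. Both statements now follow from (1). ∎

### 1.2.

For the minimax problem take the space of pairs $(x,\rho)\in\mathbb R^{n+1}$ and the $2m$ functions
$$s_{i\sigma}:=\rho-\sigma r_i(x),\qquad \sigma=\pm1 .$$

**1.2.1. Definition.** A *reference* is a basis $B$, taken from $n+1$ different equations, for which
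$$\rho=\rho_B+\sum_{t\in B}\lambda_ts_t\qquad\text{with }\rho_B\ge0\text{ and all }\lambda_t\ge0. \tag{2}$$
Its *cadre* is $K:=\{t\in B\mid\lambda_t>0\}$.

A reference thus includes the signs of its residuals. Evaluating (2) at an optimal point gives $\rho_B\le\rho^*$.

**1.2.2. The exchange algorithm.** Start from a reference $B$.

(a) If $B$ is feasible, stop; its point gives a minimax solution.

(b) Choose an index $\ell$ that may enter. This is an equation with $|r_i|>\rho_B$, together with the sign of its residual.

(c) Among the $t\in B$ with $p_t>0$, choose one for which $\lambda_t/p_t$ is minimal.

(d) Put $B:=B-t+\ell$ and return to (a).

Step (c) is possible by 1.1.2. If $\theta$ is the minimal ratio, then (1) and (2) show that the new basis is a reference. Its multipliers are $\theta$ and $\lambda_t-\theta p_t$, and its deviation is $\rho_B+\theta|s_\ell(x_B)|$.

Any prescription for (b) is an *entering rule*, and any prescription for (c) is a *tie rule*. De Jong takes a maximal residual in (b) and leaves (c) free. He also allows the signs outside the cadre to be reset after an increase of the deviation. We retain them, as the simplex method does.

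**1.2.3. Lemma.** Suppose that $\rho_B=\rho^*$. Then the cadre $K$ never changes again. The remaining steps are exactly the exchanges, in the sense of 1.1.1, of the system restricted to $X(K)$. This restricted system is consistent and has dimension at most $n$.

**Proof.** By (2), $K$ is non-empty and every optimal point lies in $P\cap X(K)$. By 1.1.2 there is a positive pivot outside $K$. So $\theta=0$, the indices tied in (c) are those outside $K$ with a positive pivot, and the positive multipliers remain as they were. ∎

### 1.3.

Conversely, every system of inequalities that has a basis occurs in an étappe.

**1.3.1. Lemma.** Let a system on $\mathbb R^d$ have a basis. Choose $R>0$ with $s_t(x_B)\le2R$ for all indices $t$ and bases $B$. Consider the $|T|+2$ equations
$$\xi=R,\qquad \xi=-R,\qquad s_t(x)=R\quad(t\in T) \tag{3}$$
in the $d+1$ unknowns $(x,\xi)$.

Each basis $B$, together with the first two equations, gives a reference with deviation $R$ and point $(x_B,0)$. The same indices may enter in both problems, and a maximal residual corresponds to a most negative $s_\ell(x_B)$. If some index may leave $B$, then the indices tied in (c) are exactly those that may leave $B$.

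**Proof.** Use the functions $\rho+\xi-R$, $\rho-\xi-R$ and $\rho-R+s_t$, $t\in B$. The first two have multipliers $\tfrac12$, and the others have multiplier zero.

By the choice of $R$, we have $|s_\ell(x_B)-R|>R$ exactly when $s_\ell(x_B)<0$. Where the first two functions vanish, $\rho-R+s_t$ equals $s_t$. Hence the pivots at $t\in B$ are those of (1). ∎

**1.3.2. Example.** The following is the dual form of a cycle of Hall and McKinnon [14]. Take $s_5,s_6$ as coordinates in the plane, and put
$$\begin{aligned}
s_1&=-2.3+0.4s_5-7.8s_6,& s_2&=-2.15+0.2s_5-1.4s_6,\\
s_3&=13.55-1.4s_5+7.8s_6,& s_4&=0.4-0.2s_5+0.4s_6 .
\end{aligned}$$
At the basis $\{5,6\}$, the most negative function is $s_1$, and 5 leaves. At $\{1,6\}$, the most negative function is $s_2=-1+0.5s_1+2.5s_6$, and 6 may leave. At $\{1,2\}$ the four displayed relations reappear, with all indices increased by 2 modulo 6. After six exchanges we are back at $\{5,6\}$.

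By 1.3.1, de Jong's algorithm can cycle on 8 equations in 3 unknowns. The references in this cycle have only two equations outside the cadre. So the finiteness asserted for that case in the remark after [3, 3.5.1] also fails.

## 2.

We construct an entering rule for inconsistent systems and then apply it to the deviation. Nested subproblems are familiar from Bland's recursive rule [15]. Here their sizes are chosen so that progress is recorded by a partition of an integer.

### 2.1.

Let $q(d)$ be the number of partitions of the integers $0,1,\dots,d$ taken together. The following estimate is classical.

**2.1.1. Lemma.** $q(d)\le\exp\big(\pi\sqrt{2d/3}\big)$.

**Proof.** The case $d=0$ is clear. For $u>0$,
$$q(d)e^{-ud}\le\prod_{j\ge1}(1-e^{-uj})^{-1}=\exp\sum_{i\ge1}\frac1{i(e^{ui}-1)}\le\exp\frac{\pi^2}{6u}.$$
Take $u=\pi/\sqrt{6d}$. ∎

For the rest of 2.1, the system is assumed to be inconsistent.

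**2.1.2. Definition.** Let $B$ be a basis and let $T=R_0\supset R_1\supset\dots\supset R_r$. Put
$$G_j:=B\setminus R_j,\qquad f_j:=|G_j|-|G_{j-1}|.$$
The sequence is a *chain* for $B$ if, for $1\le j\le r$,

(i) $|R_j|=d+1-|G_{j-1}|$;

(ii) the inequalities indexed by $R_j$ are inconsistent on $X(G_{j-1})$.

A chain is *complete* if $r\ge1$, $f_r=0$ and $f_j>0$ for $j<r$.

**2.1.3. Lemma.** Every chain satisfies
$$f_1\ge f_2\ge\dots\ge f_r\ge0,\qquad \sum_j f_j\le d .$$
A chain in which no $f_j$ vanishes can be extended to a complete chain.

**Proof.** By (i),
$$|R_j\setminus B|=(d+1-|G_{j-1}|)-(d-|G_j|)=f_j+1. \tag{4}$$
The sets $R_j\setminus B$ decrease, so the $f_j$ do not increase. The sets $G_j$ increase from $G_0=\emptyset$, so $f_j\ge0$ and $\sum f_j=|G_r|\le d$.

To extend the chain, put $e:=d-|G_r|$, the dimension of $X(G_r)$. The inequalities of $R_r$ are inconsistent on $X(G_r)$: for $r=0$ by assumption, and otherwise by (ii). The $e$ members of $B\cap R_r$ hold at $x_B\in X(G_r)$, so $|R_r|\ge e+1$.

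By Helly's theorem, some subset of $R_r$ with exactly $e+1$ members is inconsistent on $X(G_r)$. Take it as $R_{r+1}$. Since $\sum f_j\le d$, repeating this step produces a vanishing $f_j$. ∎

**2.1.4. The chain rule.** Begin with the chain consisting of $R_0$ alone.

(a) Extend the chain until it is complete.

(b) Let the only member $\ell$ of $R_r\setminus B$ enter.

(c) If $t$ leaves, let $j$ be the least index with $t\notin R_j$. Discard the sets after $R_j$ and return to (a).

**2.1.5. Theorem.** For an inconsistent system of dimension $d$, the chain rule always selects an index that may enter. Whichever indices leave, fewer than $q(d)$ exchanges take place before it selects an index with no positive pivot.

**Proof.** In a complete chain $G_r=G_{r-1}$, so (4) gives
$$R_r=(B\setminus G_{r-1})+\ell .$$
By (ii) and 1.1.2, $\ell$ may enter and every index $t$ that may leave belongs to $G_{r-1}$. Thus the number $j$ in step (c) exists, and $1\le j<r$.

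The entering index belongs to every set of the chain. The exchange therefore leaves $G_0,\dots,G_{j-1}$ unchanged and removes $t$ from $G_j$. Conditions (i) and (ii) for $R_1,\dots,R_j$ involve only $G_0,\dots,G_{j-1}$. So these sets form a chain for the new basis, with numbers
$$f_1,\dots,f_{j-1},\,f_j-1 .$$
This chain is complete already, or it can be completed by 2.1.3.

Hence the sequence $(f_1,f_2,\dots)$ of the complete chain, continued by zeros, decreases lexicographically at every exchange. By 2.1.3 it is always a partition of an integer at most $d$. There are only $q(d)$ such partitions. ∎

### 2.2.

A consistent system is treated by adding an inequality that never has to enter.

**2.2.1. Theorem.** Let $P\ne\emptyset$, and let the affine function $\omega$ have a finite minimum $\omega^*$ on $P$. From any basis, a suitable entering rule reaches a basis with $\omega(x_B)\ge\omega^*$ in fewer than $q(d)$ exchanges, whichever indices leave.

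**Proof.** There are finitely many bases. Choose $\omega'<\omega^*$ at least as large as every value $\omega(x_B)$ that is below $\omega^*$. Adding the inequality $s_0:=\omega'-\omega\ge0$ makes the system inconsistent. Apply the chain rule to the enlarged system.

As long as $\omega(x_B)<\omega^*$, we have $s_0(x_B)\ge0$. The rule then selects an original inequality, which has a positive pivot by 1.1.2. By 2.1.5 this can happen at most $q(d)-1$ times in succession. ∎

**2.2.2. Theorem.** For every $A$, $b$ and starting reference, there is an entering rule with which the exchange algorithm reaches $\rho_B=\rho^*$ in fewer than
$$q(n+1)\le\exp\big(\pi\sqrt{2(n+1)/3}\big)$$
exchanges, under every tie rule.

**Proof.** Apply 2.2.1 with $\omega=\rho$, and recall that $\rho_B\le\rho^*$ for every reference. ∎

**Remark.** Theorem 2.2.1 also applies to the dual constraints of any linear program in standard form with $d$ independent equations and a finite optimum. From any feasible basis, a suitable pricing rule brings the primal simplex method to an optimal vertex in fewer than $q(d)$ pivots, under arbitrary ties.

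**Remark.** For rational data the rule takes polynomial time per exchange. The number $\omega'$ can be chosen with polynomially many digits, and each of the at most $d+1$ new sets $R_j$ is found by linear programming.

## 3.

We now show that the last étappe admits no subexponential bound. We take a long sequence of improvements in a network and give every inequality all possible signs. A departure from the intended sequence can then be answered by changing signs, so that no step of the sequence is skipped.

### 3.1.

It is convenient to keep track of the indices *outside* the basis.

Let $g_c^Ty\ge h_c$, $c\in C$, be finitely many conditions on $y\in\mathbb R^N$, and suppose that the vectors $(g_c,h_c)$ span $\mathbb R^{N+1}$. We associate with them the system
$$X:=\Big\{z\in\mathbb R^C\ \Big|\ \sum_c z_cg_c=0,\ \sum_c z_ch_c=1\Big\},\qquad s_c(z):=z_c. \tag{5}$$
Its dimension is $|C|-N-1$. A set $B$ is a basis exactly when the vectors $(g_c,h_c)$, $c\in C\setminus B$, form a basis of $\mathbb R^{N+1}$.

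**3.1.1. Definition.** A *frame* is a set $H$ of $N$ conditions whose vectors $g_c$ are linearly independent. The point at which they all hold with equality is $y_H$.

**3.1.2. Lemma.**

(i) If $H$ is a frame and $c$ is violated at $y_H$, then $C\setminus(H+c)$ is a basis of (5).

(ii) Let $B$ be a basis. If the conditions in $C\setminus B$ have a common solution, then $B$ is not feasible.

(iii) Let $B$ be a basis, and suppose that $\ell$ may enter. Then $H:=(C\setminus B)-\ell$ is a frame, and the indices that may leave are exactly the conditions violated at $y_H$.

**Proof.** (i) The functional $(g,h)\mapsto h-g^Ty_H$ vanishes on the $N$ independent vectors belonging to $H$, but not on $(g_c,h_c)$.

(ii) Let $z^B$ be the point of $B$, and let $y$ be a common solution. The support of $z^B$ lies in $C\setminus B$. If $z^B\ge0$, then
$$0=\sum_c z^B_cg_c^Ty\ge\sum_c z^B_ch_c=1,$$
which is impossible.

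(iii) The $N+1$ vectors $g_c$, $c\notin B$, span $\mathbb R^N$. Up to a factor, their only linear relation is $z^B$. Since $z^B_\ell\neq0$, the set $H$ is a frame.

Put $e_c:=h_c-g_c^Ty_H$. These numbers vanish on $H$, and $\sum_c e_cz_c=1$ on $X$. Evaluation at $z^B$ gives $e_\ell=1/z^B_\ell<0$. Consequently
$$z_\ell=z_\ell^B+\sum_{c\in B}\frac{e_c}{|e_\ell|}\,z_c .$$
Thus the violated conditions all lie in $B$, and they are those with a positive pivot. ∎

### 3.2.

The following network is modelled on Edmonds' shortest-path example; see [16].

Fix $k\ge1$ and put $\theta_i:=2^{k-i}$. Level $i$, for $0\le i\le k$, consists of two nodes $u_i,v_i$. For $i\ge1$ put $w(u_i):=0$ and $w(v_i):=\theta_i$.

**3.2.1. Definition.** A *policy* $\pi$ assigns to each node $\alpha$ of a level $i\ge1$ a parent $\pi(\alpha)$ in level $i-1$. Its *values* are given by
$$\varphi(u_0):=1+\theta_0,\qquad\varphi(v_0):=1,\qquad\varphi(\alpha):=\varphi(\pi(\alpha))+w(\alpha).$$
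An *improvement* replaces the parent of one node by a parent of strictly larger value.

All values are positive.

**3.2.2. Lemma.** Let $\pi_0$ give both nodes of each level $i\geq1$ the parent $v_{i-1}$. There is a sequence of improvements $\pi_0,\pi_1,\dots,\pi_M$ with $M=2^{k+1}-2$.

**Proof.** We prove the following statement by downward induction on $i$. Suppose that

- the two values in level $i-1$ differ by $\theta_{i-1}$;
- both nodes of level $i$ have the parent of lower value;
- for each $j>i$, both nodes of level $j$ have the parent $v_{j-1}$.

Then there are $2^{k-i+2}-2$ successive improvements whose net effect is to give both nodes of level $i$ the other parent.

For $i=k$, change the two parents in turn. For $i<k$, proceed in two stages.

First change the parent of $u_i$. Now $\varphi(u_i)-\varphi(v_i)=\theta_{i-1}-\theta_i=\theta_i$. The statement for $i+1$ applies and gives both nodes of level $i+1$ the parent $u_i$.

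Next change the parent of $v_i$. Now $\varphi(v_i)-\varphi(u_i)=\theta_i$. The statement for $i+1$ applies again and restores the parent $v_i$.

The number of improvements is $2+2(2^{k-i+1}-2)$, as required. The case $i=1$ is the lemma. ∎

We now define the conditions. There are $N=2k$ variables $y_\alpha$, one for each node outside level 0. On level 0 we use the constants $y_{u_0}:=1+\theta_0$ and $y_{v_0}:=1$.

For every node $\alpha$ of a level $i\ge1$, every node $\beta$ of level $i-1$, and all signs $\varepsilon,\delta=\pm1$, the set $C$ contains the condition
$$(\alpha,\beta,\varepsilon,\delta):\qquad\varepsilon y_\alpha\ge\delta y_\beta+w(\alpha). \tag{6}$$
Thus $|C|=16k$. We call $\alpha$ the *head* of the condition and $\varepsilon$ its *head sign*.

A *sign vector* $\tau$ assigns $\pm1$ to each node, with $\tau=1$ on level 0. For a policy $\pi$, put
$$H(\pi,\tau):=\{(\alpha,\pi(\alpha),\tau_\alpha,\tau_{\pi(\alpha)})\mid\alpha\text{ outside level }0\}.$$
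The corresponding equations are triangular. So $H(\pi,\tau)$ is a frame, and its point is given by $y_\alpha=\tau_\alpha\varphi(\alpha)$.

**3.2.3. Definition.** Let $1\le j\le M$. A set $J\subset C$ is *$j$-regular* if

(i) each member $(\alpha,\beta,\varepsilon,\delta)$ has $\beta\in\{\pi_{j-1}(\alpha),\pi_j(\alpha)\}$;

(ii) members with the same head have the same head sign.

A sign vector $\tau$ *fits* $J$ if $\tau_\alpha=\varepsilon$ for every member $(\alpha,\beta,\varepsilon,\delta)$.

**3.2.4. Lemma.**

(i) The conditions of a $j$-regular set have a common solution.

(ii) Let $H$ be a $j$-regular frame that is not of the form $H(\pi_j,\tau)$. Then there is a condition $c$, violated at $y_H$, such that $H+c$ is $j$-regular.

**Proof.** Let $\varphi$ denote the values of $\pi_j$. An improvement at a node does not alter the values of its two possible parents. Hence, for $\beta\in\{\pi_{j-1}(\alpha),\pi_j(\alpha)\}$,
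$$\varphi(\alpha)\ge\varphi(\beta)+w(\alpha),\quad\text{with equality only for }\beta=\pi_j(\alpha). \tag{7}$$

(i) Choose a fitting $\tau$ and put $y_\alpha:=\tau_\alpha\varphi(\alpha)$. For each member of the set, (7) gives
$$\varepsilon y_\alpha=\varphi(\alpha)\ge|y_\beta|+w(\alpha),$$
which implies (6).

(ii) Put $y:=y_H$. Choose a fitting $\tau$ such that $\tau_\alpha y_\alpha\le0$ for every node $\alpha$ outside level 0 that is not the head of a member of $H$. If some $c\in H(\pi_j,\tau)$ is violated at $y$, then $H+c$ is $j$-regular and we are done.

Suppose instead that all conditions of $H(\pi_j,\tau)$ hold at $y$. Induction on the level gives
$$\tau_\alpha y_\alpha\ge\varphi(\alpha)>0\qquad\text{for all }\alpha. \tag{8}$$
By the choice of $\tau$, every node outside level 0 is then the head of a member of $H$. Since $|H|=2k$, it is the head of exactly one.

We show by a second induction on the level that this member belongs to $H(\pi_j,\tau)$ and that $y_\alpha=\tau_\alpha\varphi(\alpha)$. The latter equality holds on level 0. Let $(\alpha,\beta,\tau_\alpha,\delta)$ be the member with head $\alpha$. It holds with equality at $y$, so (8) and (7) give
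$$\varphi(\alpha)\le\tau_\alpha y_\alpha=\delta\tau_\beta\varphi(\beta)+w(\alpha)\le\varphi(\beta)+w(\alpha)\le\varphi(\alpha).$$
Equality holds throughout. Since $\varphi(\beta)>0$, we get $\delta=\tau_\beta$, and (7) gives $\beta=\pi_j(\alpha)$. This completes the induction.

Thus $H=H(\pi_j,\tau)$, contrary to the hypothesis. ∎

### 3.3.

Let $\mathbf 1$ be the sign vector with all entries $+1$. The first improvement in 3.2.2 introduces the condition $c_0:=(u_1,u_0,1,1)$, which is violated at the point of $H(\pi_0,\mathbf 1)$. The argument of 3.1.2(i) shows that the vectors $(g_c,h_c)$ span $\mathbb R^{N+1}$ and that
$$B_0:=C\setminus\big(H(\pi_0,\mathbf 1)+c_0\big)$$
is a basis of (5). Its complement is 1-regular.

**3.3.1. The tie rule.** The rule keeps a counter $j$, initially equal to 1. When $\ell$ has been chosen to enter $B$, it proceeds as follows.

(a) Put $H:=(C\setminus B)-\ell$.

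(b) If $H=H(\pi_j,\tau)$ for some $\tau$, put $j:=j+1$.

(c) If $j\le M$, let the condition $c$ supplied by 3.2.4(ii) leave $B$. Once $j>M$, break all further ties arbitrarily.

**3.3.2. Theorem.** Let $k\ge1$, $n=14k$ and $m=16k+2$. There are a rational $m\times n$ system $Ax=b$ of rank $n$, with entries of $O(n)$ digits, a starting reference and a tie rule with the following property. For every sequence of admissible entering choices, the exchange algorithm performs at least
$$2^{k+1}-2$$
exchanges before it produces a minimax solution. The deviation equals $\rho^*$ throughout.

**Proof.** We first work with the system (5) belonging to the conditions (6). Its dimension is $14k-1$. We claim that after $i$ exchanges, where $0\le i\le M-1$, the counter satisfies $j\le i+1$ and $C\setminus B$ is $j$-regular.

This holds for $i=0$. Suppose that it holds for some $i<M-1$, and let $\ell$ enter. By 3.1.2(iii), the set $H$ in step (a) is a frame. It is $j$-regular because it is a subset of $C\setminus B$.

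If $H=H(\pi_j,\tau)$, then $H$ is also $(j+1)$-regular. It is not of the form $H(\pi_{j+1},\tau')$, since the two policies differ. So in every case 3.2.4(ii) applies after step (b), and the counter is then at most $i+2\le M$.

By 3.1.2(iii), the selected condition $c$ may leave. The complement of the new basis is $H+c$, which is regular for the current counter. This proves the claim.

By 3.2.4(i) and 3.1.2(ii), none of these first $M$ bases is feasible.

The system (5) is nevertheless consistent. The set $C$ contains the conditions $y_{u_1}\ge1$ and $-y_{u_1}\ge1$. Giving each of them weight $\tfrac12$, and all others weight zero, yields a point $z\ge0$ of $X$.

Now take the $z_c$, $c\in B_0$, as coordinates on $X$, and apply 1.3.1 with $R\ge1$. We obtain $16k+2$ equations of rank $14k$ in $14k$ unknowns. The point just found shows that $\rho^*=R$. Every choice of the tie rule is admissible in 1.2.2(c), and each of the first $M$ references has a residual exceeding $R$ in absolute value.

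Finally, each $g_c$ has at most two non-zero entries, equal to $\pm1$, and each $h_c$ is an integer of size $2^{O(k)}$. So all subdeterminants of the vectors $(g_c,h_c)$ have size $2^{O(k)}$. By Cramer's rule, the coefficients in (3) and a suitable $R$ have $O(k)$ digits. ∎

**Remark.** The tie rule takes polynomial time per exchange. It generates the policies by the recursion in 3.2.2, solves for $y_H$, and tests $2k$ conditions.

**Remark.** For $m=O(n)$ the theorem is sharp up to the constant in the exponent. Let $W_i$ be the set of references from which termination within $i$ exchanges can be guaranteed under all ties. By [4], these sets exhaust the references. Each $W_{i+1}$ is determined by $W_i$, so the sets grow strictly until they do. There are at most $2^{m+n+1}$ references.

## 4.

Neither a fixed order of the equations nor a random choice can replace the tie rule of section 3. Throughout this section the system of inequalities is consistent.

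### 4.1.

**4.1.1. Lemma.** Suppose that $P$ meets $X(F)$. Then every point of $X(F)\setminus P$ violates an inequality $\ell$ for which $P$ meets $X(F+\ell)$.

**Proof.** Move from a point of $P\cap X(F)$ towards the given point. At the last point of the segment that lies in $P$, some $s_\ell$ vanishes that is negative at the given point. ∎

**4.1.2. Theorem.** Let $T=\{1,\dots,L\}$, and suppose that the smallest index that may leave always does so. From any basis, some entering rule reaches a feasible basis within $(L+d)\,q(d)$ exchanges.

**Proof.** We maintain a threshold $j$ such that $P$ meets $X(F)$, where
$$F:=\{t\in B\mid t>j\}.$$
Initially $j=L$. When $j=0$, the basis is feasible.

No member of $F$ can leave. Indeed, by 1.1.2 some member of $B\setminus F$ may leave, and its index is smaller than all those in $F$.

If $j\notin B$, or if $P$ meets $X(F+j)$, decrease $j$ by one. Otherwise put
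$$S:=\{\ell\notin F\mid P\text{ meets }X(F+\ell)\}.$$
By 4.1.1, the inequalities of $S$ are inconsistent on $X(F+j)$. Apply the chain rule on that space, with basis $B\setminus(F+j)$ and index set $S\cup(B\setminus(F+j))$. End this phase with the first exchange in which $j$ leaves or an index larger than $j$ enters.

All earlier exchanges of the phase are exchanges of the restricted system. By 2.1.5, the phase therefore has at most $q(d)$ exchanges.

An entering index larger than $j$ belongs to $S$. In that case $F$ gains a member and $P$ still meets $X(F)$. Since $F$ never loses a member, this happens at most $d$ times. Every other phase ends with $j\notin B$, and the threshold then decreases. There are thus at most $L+d$ phases. ∎

### 4.2.

For random ties it suffices to push a solution into smaller and smaller faces, much as is done with a feasible direction in [8].

**4.2.1. Theorem.** Suppose that, at each exchange, the leaving index is drawn afresh and uniformly from those that may leave. From any basis, some entering rule reaches a feasible basis in an expected number of at most $d^2$ exchanges.

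**Proof.** Maintain a set $F\subset B$ such that $P$ meets $X(F)$, starting with $F=\emptyset$. If $B$ is not feasible, apply 4.1.1 to $x_B$ and let the resulting index $\ell$ enter. When $t$ leaves, replace $F$ by $(F+\ell)\setminus\{t\}$.

The size of $F$ never decreases. By 1.1.2, it increases with probability at least $1/d$ at each exchange. When $|F|=d$, the basis is feasible. ∎

**4.2.2. Corollary.** Let $A$, $b$ and the starting reference be arbitrary.

(i) If ties are broken by the smallest equation number, some entering rule finds a minimax solution within $3m\,q(n+1)$ exchanges.

(ii) If ties are broken uniformly at random, some entering rule reaches $\rho^*$ in fewer than $q(n+1)$ exchanges. It then finds a minimax solution in an expected number of at most $n^2$ further exchanges.

**Proof.** Use 2.2.2 until $\rho_B=\rho^*$. By 1.2.3, the rest of the run is covered by 4.1.2 or 4.2.1, with $d\le n$ and $L\le2m$. For (i), order the inequalities by equation number and then by sign, and note that $1+2m+n\le3m$. ∎

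**Remark.** Two questions are not settled here. One is whether the order $\sqrt n$ in the exponent of 2.2.2 is best possible. The other is whether the bound $2^{\Omega(n)}$ of 3.3.2 can be forced when ties are broken by the largest pivot.
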